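# Limits of Adaptive Landmark Sampling: An $m^{1/6}$ Law for the Nyström Estimator under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch-correction method BALANS reads $m$ rows of a noisy $n\times n$ affinity matrix adaptively. Its analysis states that the Nyström estimator built from these rows, using the full pseudoinverse, improves as $m$ grows. We determine how accurate this estimator can be under *any* sampling rule, for a block signal with a fixed number of clusters and noise level $\sigma$.

For Gaussian noise and $C\log n\le m\le cn$, every adaptive rule that keeps the rows it reads has operator-norm error at least $c\,\sigma n\,m^{1/6}/(\log n)^{2/3}$ with high probability. The exponent is sharp. For $m\le n^{1/4}$, a rule that knows the signal and uses exhaustive search attains it up to logarithmic factors. When $m$ is also a power of $n$, the corresponding exponents are $1/2$ for non-adaptive landmarks and $0$ for landmarks chosen in hindsight. For the exponential noise model of BALANS, we prove that every landmark set of size between $C\log^3n$ and $cn$ has error at least $c\,\sigma n/(\log n)^{3/2}$.

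## 1 Introduction

Affinity matrices from high-content imaging are too large to compute in full. BALANS (Ravi et al., 2026) therefore computes a few rows, called landmarks, and lets the rows already seen guide the next choice. Its theory models the matrix as a block signal plus symmetric noise and reconstructs the signal with the Nyström estimator (Williams and Seeger, 2001). The stated error is of order $n/\sqrt t$ with $t$ rows per cluster. We ask how much a better sampler could improve on this.

**Noise makes the core ill-conditioned:** The estimator inverts the $m\times m$ submatrix on the landmarks, which we call the core. The signal has low rank, so almost all eigenvalues of the core come from the noise, and those nearest zero control the error. To do well, a sampler must arrange for the noise on its landmarks to have a spectral gap around zero.

**Three exponents:** For Gaussian noise and $n^{\delta}\le m\le n^{1/4}$, with $\delta>0$ fixed, the best possible errors are as follows.

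| Information about the noise used to choose landmarks | Optimal error divided by $\sigma n$ | Proof |
|---|---|---|
| None | $m^{1/2+o(1)}$ | Known estimates (Remark A.10) |
| The rows chosen so far | $m^{1/6+o(1)}$ | Theorems 2 and 3 |
| The whole matrix | $m^{o(1)}$ | Theorems 1 and 3 |

The middle row is our main result. Adaptivity gains a polynomial factor, yet the error still grows with the number of landmarks. The upper bounds use knowledge of the signal and unlimited computation, and the lower bounds hold against both.

**Related Works:** The Nyström lower bounds of Wang and Zhang (2013) use specially constructed positive semidefinite matrices. Hamm and Huang (2021) give perturbation upper bounds for noisy low-rank matrices, and Nakatsukasa and Park (2023) study the instability of indefinite cores. We know of no earlier result that determines how much adaptive selection can improve the conditioning of a noisy core. Appendix B discusses further work and credits the techniques we use.

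**Comparison to the BALANS guarantee:** Take fixed affinities and exponential noise of rate $\lambda\ge1$. With the constant given in its proof, the spectral approximation theorem of Ravi et al. reads $O(n/(\lambda\sqrt t))$. That proof uses a Neumann series around the noiseless core, which is singular once $m$ exceeds the number of clusters. Their appendix holds $t$ fixed as $n$ grows, whereas our lower bounds start at polylogarithmic $m$. Theorem 1 shows, in their noise model and for every $\lambda$, that no sampler using at most $cn$ rows achieves this rate once $t\gg\log^3n$. The BALANS implementation omits the pseudoinverse, so our results concern the estimator in its analysis and say nothing about its experiments.

## 2 Key Concepts

### 2.1 Block Affinities and Noise

We observe $\widetilde A=A_0+E\in\mathbb R^{n\times n}$.

**Assumption 2.1 (Block signal).** The indices are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1\ge\dots\ge n_K\ge1$. The entry $(A_0)_{ij}$ equals $p_k>0$ if $i,j\in\mathcal C_k$, and is zero otherwise.

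The number $K$ is fixed. Positive constants $c,C$ depend only on $K$. The sizes, affinities and noise level are arbitrary and may vary with $n$.

**Assumption 2.2 (Noise).** The matrix $E$ is symmetric, with independent entries on and above the diagonal, and is of one of two kinds.

- *Gaussian:* $E=\sigma W$, where $W_{ij}\sim N(0,1)$ for $i<j$ and $W_{ii}\sim N(0,2)$. We call $W$ a GOE matrix.
- *Exponential:* $E_{ij}\sim\mathrm{Exp}(\lambda)$ for $i<j$ and $E_{ii}\sim\mathrm{Exp}(\lambda/2)$. Here we put $\sigma=1/\lambda$.

Ravi et al. introduce the second model as a positive analogue of the first.

### 2.2 Low Rank Approximation from Adaptive Landmarks

For $S\subseteq[n]$, let $\widetilde A_S$ consist of the rows indexed by $S$. Define

$$\widehat A=\widetilde A_S^\top\widetilde A_{S,S}^{+}\widetilde A_S,\qquad \operatorname{err}(S)=\frac{\|\widehat A-A_0\|_{\rm op}}{\sigma n}.$$

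Almost surely, every core $\widetilde A_{S,S}$ is invertible.

**Definition 2.3 (Adaptive rule).** An adaptive rule selects distinct indices $i_1,i_2,\dots$. Each choice may depend on $A_0$, on $\sigma$, on independent randomness, on the diagonal of $\widetilde A$, and on the rows of $\widetilde A$ selected earlier. Its landmark set after $m$ steps is $S_m=\{i_1,\dots,i_m\}$.

This includes coverage-based sampling and pivoting on the residual diagonal.

### 2.3 Theoretical results

The first result holds for all landmark sets at once.

**Theorem 1 (Noise Floor).** *Let $a=1$ for Gaussian noise and $a=3$ for exponential noise. With probability at least $1-C/n$, every set $S$ with $C(\log n)^a\le|S|\le cn$ satisfies*
$$\operatorname{err}(S)\ge c\,(\log n)^{-a/2}.$$

Under Gaussian noise, adaptive rules stay polynomially above this floor.

**Theorem 2 (Adaptive Lower Bound).** *Let the noise be Gaussian and fix any adaptive rule. With probability at least $1-C/n$, simultaneously for all $C\log n\le m\le cn$,*
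$$\operatorname{err}(S_m)\ge\frac{c\,m^{1/6}}{(\log n)^{2/3}}.$$

Since the bound is simultaneous in $m$, it also covers data-dependent stopping within this range. The proof (Appendix A) establishes a local semicircle law at zero for adaptively chosen GOE submatrices, down to the scale $m^{-1/6}(\log n)^{2/3}$.

Here is a heuristic for the exponent. Clearing $s$ eigenvalues away from zero has probability about $e^{-s^2}$. A rule can plan its last $T$ landmarks in about $n^T$ ways, which pays for $s^2\approx T\log n$. However, the entries *among* those $T$ landmarks are still unread, and they refill the gap when $T^2\gtrsim ms$. The constraints meet at $s\approx m^{1/3}(\log n)^{2/3}$, and the resulting error is $\sqrt m/s$.

## 3 The Lookahead Algorithm

Algorithm 1 follows this heuristic. We rescale so that $\sigma=1$. The small constants $c_0,c_3$ are fixed in Appendix A.3.

**Algorithm 1 (Lookahead Sampling).** *Input:* $A_0$, $m$, and row access to $\widetilde A$.

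1. Set $\ell=\log m$, $T=\lfloor c_0m^{2/3}/\ell\rfloor$, $u=T/\sqrt m$ and $s=c_3\sqrt{T/\ell}$.
2. Form $S_0$ from the first $\lceil mn_k/(4n)\rceil$ indices of each $\mathcal C_k$ with $k\ge2$, and enough initial indices of $\mathcal C_1$ to make $|S_0|=m-T$. Read these rows.
3. For each $T$-subset $J\subseteq\mathcal C_1\setminus S_0$, compute
$$F_J=p_1\mathbf 1\mathbf 1^\top-\widetilde A_{S_0,J}^\top\widetilde A_{S_0,S_0}^{-1}\widetilde A_{S_0,J}.$$
4. Take the first $J$ with $\|F_J^{-1}\|_{\rm op}\le Cu/s$ and $\operatorname{tr}|F_J|^{-1}\le Cu\ell$ that satisfies the regularity conditions (R1)–(R3) of Appendix A.3. If there is none, take any $J$.
5. Read the rows of $J$ and return $S_0\cup J$.

Step 4 uses only rows in $S_0$, so this is an adaptive rule.

**Theorem 3 (Matching Constructions).** *Let the noise be Gaussian and $m\le n^{1/4}$. With probability tending to one as $m\to\infty$, uniformly in $n$, $A_0$ and $\sigma$:*

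1. *Algorithm 1 returns a set $S$ with $\operatorname{err}(S)\le Cm^{1/6}\log^3m$.*
2. *Some set $S$ of size $m$ has $\operatorname{err}(S)\le C(\log m)^{5/2}$.*

If $\sigma\sqrt{\log n}\le c\min_kp_k$, the algorithm does not need to be told the partition. With high probability, repeatedly reading and thresholding the first unassigned row reveals it, using $K$ rows that belong to $S_0$ anyway.

## 4 Concluding Remarks

In the ranges above, a rate of $n/\sqrt t$ requires changing the estimator, since changing the sampler cannot deliver it. Three questions remain open: the exact logarithmic factors, the exponent attainable in polynomial time, and whether the exponent $1/6$ persists under exponential noise. Our proofs of Theorems 2 and 3 use rotation invariance.

## 5 Impact Statement

This work is mathematical and involves no data or experiments.

## References

- Aizenman, Peled, Schenker, Shamis and Sodin (2017). Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
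- Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- Cai, Jiang and Li (2021). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.*
- Chen, Dafnis and Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410.
- Dong, Jiang, Pham and Yao (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.
- Erdős, Yau and Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*
- Feige, Gamarnik, Neeman, Rácz and Tetali (2020). Finding cliques using few probes. *Random Struct. Algorithms.*
- Gamarnik and Li (2018). Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.*
- Goreinov, Tyrtyshnikov and Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*
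- Hamm and Huang (2021). Perturbations of CUR decompositions. arXiv:1908.08101.
- Lee and Schnelli (2018). Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Relat. Fields.*
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge.
- Nakatsukasa and Park (2023). Randomized low-rank approximation for symmetric indefinite matrices. *SIAM J. Matrix Anal. Appl.*
- Oliveira (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
- Pastur (1972). On the spectrum of random matrices. *Theor. Math. Phys.*
- Pastur and Vasilchuk (2000). On the law of addition of random matrices. *Commun. Math. Phys.*
- Ravi, Vadvalkar, Pandey and Shomorony (2026). Scalable batch correction for Cell Painting via batch-dependent kernels and adaptive sampling. arXiv:2601.22331.
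- Shmalo (2026). Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.
- von Soosten and Warzel (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.*
- Urschel (2026). On the growth factor of random matrices. arXiv:2610.06785.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge.
- Wang and Zhang (2013). Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR.*
- Williams and Seeger (2001). Using the Nyström method to speed up kernel machines. *NIPS 13.*

## A Proof of Theorems

Throughout, $\sigma=1$, $L=\log n$, and $n,m$ exceed a large constant. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We use the following known facts.

**(F1) Concentration and norms** (Vershynin, 2018; Meckes, 2019, §5.3). An $a$-Lipschitz function of a standard Gaussian or GOE matrix, in Frobenius distance, deviates from its mean by more than $at$ with probability at most $4e^{-ct^2}$. Smooth functions satisfy $\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2$. On products of copies of $SO(N)$, the same holds with deviation $at/\sqrt N$ and variance constant $C/N$.

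A standard Gaussian $N\times d$ matrix $Y$ has $s_{\min}(Y)\ge\sqrt N-\sqrt d-t$ except with probability $2e^{-t^2/2}$. It also satisfies Chevet's inequality $\mathbb E\|RYR'\|\le\|R\|_F\|R'\|+\|R\|\|R'\|_F$. The norm of a symmetric $N\times N$ matrix with independent centered entries bounded by $\kappa$ is at most $C\kappa\sqrt{N+p}$ in $L^p$.

**(F2) Wegner estimate** (Aizenman et al., 2017, Theorem 1). Let $F$ be fixed and real symmetric, and let $\Gamma$ be an $N\times N$ GOE matrix. The expected number of eigenvalues of $F+\Gamma$ in an interval $I$ is at most $C\sqrt N|I|$.

**(F3) Rigidity** (Erdős et al., 2012). Fix $\varepsilon>0$. With probability tending to one, every interval $I$ contains $\frac1{2\pi}\int_I\sqrt{(4N-x^2)_+}\,dx\pm N^\varepsilon$ eigenvalues of $\Gamma$.

**(F4) Lower tail** (Oliveira, 2013, Theorem 3.1). If $d\le cN$, an $N\times d$ matrix with i.i.d. centered entries of variance one and bounded fourth moment has $s_{\min}^2\ge N/2$, except with probability $2e^{-cN}$.

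**(F5) Gaussian Brascamp–Lieb inequality** (Chen et al., 2015, Theorem 1). Let $X_1,\dots,X_q$ be jointly Gaussian standard vectors whose joint covariance is at most $pI$. Then $\mathbb P(X_j\in B_j\text{ for all }j)\le\prod_j\mathbb P(X_j\in B_j)^{1/p}$.

For a real symmetric $m\times m$ matrix $M$ and $y>0$, put
$$g_M(y)=m^{-1/2}\operatorname{tr}(M-iy)^{-1}.$$
The spectral theorem gives
$$|y\,g_M'(y)|\le|g_M(y)|.\tag{1}$$

### A.1 Proof of Theorem 1

We first put both noise models in one form. In the Gaussian case, condition on the diagonal of $W$. Its entries are at most $4\sqrt L$ in modulus, except with probability $C/n$. Set $\kappa=1$.

In the exponential case, condition on the diagonal and on all off-diagonal entries being at most $b=3L$. This bound and the bound $4L$ on the diagonal hold except with probability $C/n$. Let $\mu$ and $\sigma_b^2\in[1/2,1]$ be the mean and variance of the truncated entries. Set $W=(E-\mu\mathbf 1\mathbf 1^\top)/\sigma_b$ and $\kappa=6L$.

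In both cases $|W_{ii}|\le C\kappa\sqrt L$, and the off-diagonal entries satisfy
$$\mathbb E[W_{ij}f(W_{ij})]=\mathbb E[\tau_{ij}f'(W_{ij})],\qquad0\le\tau_{ij}\le\kappa,\quad\mathbb E\tau_{ij}=1.\tag{2}$$
Here $\tau_{ij}=1$ for Gaussian noise. For exponential noise, integration by parts gives $\tau_{ij}=\sigma_b^{-2}\big(E_{ij}-b\,\frac{e^{E_{ij}}-1}{e^b-1}\big)$. Put $\tau_{ii}=0$.

**Lemma A.1 (Small eigenvalues force error).** *Except with probability $Ce^{-cn}$, the following holds for all $|S|\le cn$. If $W_{S,S}$ has at least $3K+1$ eigenvalues in $[-a,a]$, then $\operatorname{err}(S)\ge c/a$.*

*Proof.* Let $\Gamma=W_{S,S^c}$. By (F4) and a union bound, $\Gamma\Gamma^\top\succeq cnI$ for all such $S$.

Since $\mathbf 1$ lies in the range of $A_0$, we can write $\widetilde A=A_*+\sigma_bW$, where $A_*$ vanishes on $\ker A_0$. (Take $\sigma_b=1$ for Gaussian noise.) As $A_*$ has rank at most $K$, the core has at least $2K+1$ singular values at most $a$. Hence $Y=\Gamma^\top\widetilde A_{S,S}^{-1}\Gamma$ has at least $2K+1$ singular values at least $cn/a$.

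Let $\Pi$ project onto the vectors in $\ker A_0$ supported on $S^c$. Then $\Pi(\widehat A-A_0)\Pi=\sigma_b^2\,\Pi Y\Pi$. The matrix $\Pi Y\Pi$ differs from $Y$ by rank at most $2K$, so its norm is at least $cn/a$. ∎

**Lemma A.2 (Counting).** *If $|g_M-i|\le1/20$ at both $y$ and $2y$, then $M$ has at least $y\sqrt m/5$ eigenvalues in $[-3y,3y]$.*

*Proof.* Summing over the eigenvalues $x$ of $M$,
$$\sum_x\frac{y}{x^2+y^2}\cdot\frac{3y^2}{x^2+4y^2}=\sqrt m\,\operatorname{Im}\big(g_M(y)-\tfrac12g_M(2y)\big)\ge0.425\sqrt m.$$
The terms with $|x|>3y$ total at most $\frac3{13}\cdot1.05\sqrt m$. Every term is at most $3/(4y)$. ∎

**Lemma A.3 (Coarse law for all submatrices).** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, except with probability $C_\varepsilon/n$,*
$$|g_{W_{S,S}}(y)-i|\le\varepsilon\quad\text{for all }S\text{ and all }y\in\big[C_\varepsilon\kappa\sqrt L,\ \sqrt{|S|}/C_\varepsilon\big].$$

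*Proof.* Fix $S$ of size $m$ and fix $y$. Let
$$M=W_{S,S},\quad G=(M-iy)^{-1},\quad\phi=\operatorname{tr}G,\quad\Psi=m+iy\phi+\phi^2=\operatorname{tr}(MG)+\phi^2.$$
We have $\|G\|\le1/y$, $\|G\|_F^2\le|\phi|/y$ and $|\phi|\le C\sqrt{m+|\Psi|}$. For $j\ne l$, the derivatives in the entry $M_{jl}=M_{lj}$ are
$$\partial_{jl}G_{jl}=-G_{jj}G_{ll}-G_{jl}^2,\qquad\partial_{jl}\Psi=-2(iy+2\phi)(G^2)_{jl}.$$

Take $p=\lceil2mL\rceil$. Apply (2) to the term $\operatorname{tr}(MG)$ in the first factor of $\mathbb E[\Psi\cdot\Psi^{p-1}\overline\Psi^{\,p}]$. This gives
$$\mathbb E|\Psi|^{2p}\le\mathbb E\big[R_1|\Psi|^{2p-1}\big]+\mathbb E\big[R_2|\Psi|^{2p-2}\big],$$
where, by Cauchy–Schwarz, we may take
$$R_1=C\kappa\sqrt{mL}\,\|G\|_F+\big(\|\tau_{S,S}-\mathbf 1\mathbf 1^\top\|+\kappa\big)\|G\|_F^2,\qquad R_2=4p\kappa\,|iy+2\phi|\,|\phi|/y^2.$$

Put $x=\|\Psi\|_{L^{2p}}/m$ and $\xi=\kappa\sqrt L/y$. Hölder's inequality, (F1) and $y\le\sqrt m$ yield
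$$x^2\le C\xi x\sqrt{1+x}+C\xi^2(1+x).$$
For small $\xi$ this forces $x\le C\xi$. By Markov's inequality, $|\Psi|\le C\xi m$ except with probability $e^{-2p}\le n^{-4m}$.

On this event $|g_M^2+1|\le C(\xi+y/\sqrt m)$. Since $|g_M+i|\ge1$, the same bound holds for $|g_M-i|$. Take a union bound over $m$, $S$ and integer $y$, and interpolate using (1). ∎

**Putting it together.** Apply Lemma A.3 with $\varepsilon=1/20$ at $y=C_\varepsilon\kappa\sqrt L$ and at $2y$. This is allowed when $|S|\ge C\kappa^2L$. Lemmas A.2 and A.1 then give $\operatorname{err}(S)\ge c/(\kappa\sqrt L)$, which is Theorem 1. ∎

### A.2 Proof of Theorem 2

We extend Lemma A.3 to smaller $y$ by examining the last $T$ landmarks. Write $\theta=T/m$ and $u=T/\sqrt m$, and let $P$ project onto the last $T$ coordinates. For $\eta,v>0$, define
$$h(v)=\operatorname{tr}\big[P(M-i\eta-ivP)^{-1}\big].$$
We estimate $h$ in two ways. Lemma A.4 relates it to $g_M$, reliably enough for a union bound over all $n^m$ landmark sequences. Lemma A.5 uses the unread $T\times T$ block, for which the rule has at most $n^T$ choices.

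Both estimates use the following observation. If $h$ takes values in the upper half-plane and $|\nabla h|\le a\sqrt{|h|}$, then $\sqrt h$ is $a$-Lipschitz. If moreover $\operatorname{Var}\sqrt h\le t^2$ and $|\sqrt h-\mathbb E\sqrt h|\le t$, then
$$|h-\mathbb Eh|\le C\big(t\sqrt{\min(|h|,|\mathbb Eh|)}+t^2\big),\tag{3}$$
because $|\mathbb Eh-(\mathbb E\sqrt h)^2|\le t^2$.

**Lemma A.4 (Random rotation).** *Let $M=OM_0O^\top$, with $M_0$ fixed and real symmetric and $O$ uniform on $SO(m)$. Suppose $\eta\ge m^{-1/2}$, $\eta u\ge L$ and $0<v\le u$. Put $y=\eta+\theta v$, and suppose $|g_M(y)|\le2$ and $\theta y/\eta\le c$. Then, except with probability $n^{-5m}$,*
$$\Big|\frac{h(v)}u-g_M(y)\Big|\le C\Big(\frac{\theta y}\eta+\sqrt{\frac L{\eta u}}\Big).$$

*Proof.* For $\operatorname{Im}z\ge\eta$ and $0\le t\le v$, let $G=(M-z-itP)^{-1}$, $\phi=\operatorname{tr}G$ and $h=\operatorname{tr}PG$. The matrix $G$ is complex symmetric, and $\operatorname{Im}G=G^*(\operatorname{Im}z+tP)G$. Consequently
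$$\|G\|\le\frac1\eta,\quad t\|PGP\|\le1,\quad\|G\|_F^2\le\frac{|\phi|}\eta,\quad\|GP\|_F^2\le\min\Big(\frac{|h|}\eta,\frac{|\phi|}t\Big).\tag{4}$$

Rotating $M$ in an antisymmetric direction $\Omega$ changes $G$ at the rate
$$\dot G=\Omega G-G\Omega-it\,G(\Omega P-P\Omega)G.$$
By (4), it follows that $|\nabla h|\le4\sqrt{|h|/\eta}$ and $|\nabla\phi|\le2\sqrt{t|\phi|}/\eta$.

Rotation invariance gives $\mathbb E\dot G=0$. Take $\Omega=e_ae_b^\top-e_be_a^\top$ with $Pe_a=e_a$ and $Pe_b=0$. Then
$$\dot G_{ab}=G_{bb}-G_{aa}+it(G_{aa}G_{bb}+G_{ab}^2).$$
Summing over all such pairs $a,b$ gives
$$\mathbb E(h-\theta\phi)=\frac{it}m\,\mathbb EQ,\qquad Q=h(\phi-h)+\operatorname{tr}\big(PG(I-P)G\big).\tag{5}$$

Now follow the path $z=i(y-\theta t)$ for $0\le t\le v$. At $t=0$ we have $\phi=\sqrt m\,g_M(y)$ and $\mathbb Eh=\theta\phi$. Along the path,
$$\frac{d\phi}{dt}=i\operatorname{tr}\big((P-\theta)G^2\big)=i\,\partial_z(h-\theta\phi).$$

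Suppose that $|\mathbb E\phi|\le3\sqrt m$ and $|\mathbb Eh|\le4u$ up to time $t$. The gradient bounds and (F1) give
$$\operatorname{Var}\phi\le C\theta/\eta^2\le Cm,\qquad\operatorname{Var}h\le Cu/(m\eta)\le Cu^2.$$
Using $\partial_zG=G^2$, (4) and Cauchy–Schwarz, we obtain $\mathbb E|Q|\le Cu\sqrt m$ and $\mathbb E|\partial_zQ|\le Cu\sqrt m/\eta$. Identity (5) and its derivative in $z$ then give
$$|\mathbb Eh-\theta\,\mathbb E\phi|\le C\theta u,\qquad\Big|\frac d{dt}\mathbb E\phi\Big|\le\frac{C\theta v}\eta\le\frac{Cy}\eta.$$

Since $v\le\theta\sqrt m$, the total change in $\mathbb E\phi$ is at most $C\sqrt m\,\theta y/\eta$. For small $c$ the two assumed bounds therefore improve strictly, so by continuity they hold up to $t=v$. Thus $|\mathbb Eh(v)/u-g_M(y)|\le C\theta y/\eta$.

Finally, $\sqrt h$ is $C\eta^{-1/2}$-Lipschitz. By (F1), it lies within $C\sqrt{L/\eta}$ of its mean except with probability $n^{-5m}$. Apply (3). ∎

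**Lemma A.5 (Unread block).** *Let $F$ be a fixed complex symmetric matrix with $\operatorname{Im}F\preceq0$. Let $D$ be GOE and $v\ge1$. Put $h=\operatorname{tr}(F+D-iv)^{-1}$ and $f(\omega)=\operatorname{tr}(F-\omega)^{-1}$. Then $\sqrt h$ is $v^{-3/2}$-Lipschitz in $D$, and*
$$|\mathbb Eh-f(iv+\mathbb Eh)|\le C|\mathbb Eh|/v^2.$$

*Proof.* The resolvent $G=(F+D-iv)^{-1}$ satisfies $\|G\|\le1/v$ and $\|G\|_F^2\le\operatorname{Im}h/v$. Hence $|\nabla h|\le\|G^2\|_F\le v^{-3/2}\sqrt{\operatorname{Im}h}$.

Gaussian integration by parts gives $\mathbb E[DG]=-\mathbb E[hG+G^2]$. With $R=(F-iv-\mathbb Eh)^{-1}$, this implies
$$\mathbb Eh=\operatorname{tr}R+\mathbb E\big[(h-\mathbb Eh)\operatorname{tr}(RG)\big]+\mathbb E\operatorname{tr}(RG^2).$$
Since $\|R\|\le1/v$, the last term has modulus at most $|\mathbb Eh|/v^2$. By (F1), $\operatorname{Var}h\le C|\mathbb Eh|/v^3$ and $\operatorname{Var}\operatorname{tr}(RG)\le C|\mathbb Eh|/v^5$. So the middle term is at most $C|\mathbb Eh|/v^4$. ∎

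The rule has considerable control over $F$. The next lemma lets us proceed knowing only two values of $f$.

**Lemma A.6 (Contraction).** *There is $\varepsilon_0\in(0,1/20]$ with the following property. Let $f$ be a holomorphic self-map of the upper half-plane. Suppose $\omega_1$ is within $\varepsilon_0$ of $2i$, and $\omega_2,\omega_3,f(\omega_1),f(\omega_2)$ are within $\varepsilon_0$ of $i$. Then $|f(\omega_2)-f(\omega_3)|\le\frac12|\omega_2-\omega_3|$.*

*Proof.* Otherwise, take counterexamples with $\varepsilon_0\to0$. Montel's theorem gives a limit $f$ with $f(i)=f(2i)=i$ and $|f'(i)|\ge1/2$. In the coordinate $(\omega-i)/(\omega+i)$, this is a self-map of the unit disc vanishing at $0$ and $1/3$. Dividing by the two Blaschke factors gives $|f'(i)|\le1/3$, a contradiction. ∎

**Induction on scales.** Let $M=W_{S_m,S_m}$, ordered by time of selection, and let $g=g_M$. Put $\varepsilon=\varepsilon_0/10$ and $\beta=\varepsilon/4$. Lemma A.3 gives $|g-i|\le\varepsilon$ on $[C_1\sqrt L,\sqrt m/C_1]$. Define
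$$y_*=m^{-1/6}L^{2/3},\qquad y_j=C_1\sqrt L\,(1-\beta)^j,\qquad x_j=y_j/y_*.$$
Let $C_*$ be a large constant. We claim that if $x_j\ge C_*$ and $|g(y_l)-i|\le2\varepsilon$ for all $l\le j$, then
$$|g(y_{j+1})-g(y_j)|\le Cx_j^{-1/10},\tag{6}$$
where $C$ does not depend on $C_*$. By (1), the hypothesis already gives $|g-i|\le3\varepsilon$ on $[y_{j+1},\sqrt m/C_1]$.

*Parameters.* Write $x=x_j$ and set
$$\eta=y_j/2,\qquad s=\eta\sqrt m,\qquad T=\big\lceil x^{1/20}\sqrt{sm}\,\big\rceil,\qquad\Lambda=\theta u/\eta=u^2/s.$$
Then $x^{1/10}\le\Lambda\le4x^{1/10}$. Choose
$$v_1=u,\qquad v_2=u/\Lambda,\qquad v_3=(1-2\beta)u/\Lambda.$$
The three heights $\eta+\theta v_a$ equal $(1+\Lambda)\eta$, $y_j$ and $y_{j+1}$. Since $x\le C_1(m/L)^{1/6}$ and $m\ge CL$, they all lie in $[y_{j+1},\sqrt m/C_1]$.

Substituting $s=\frac12xm^{1/3}L^{2/3}$ and using the same upper bound on $x$ gives
$$\theta\Lambda\le\frac Cx,\qquad\frac L{\eta u}\le\frac C{x^{3/2}},\qquad\frac{\sqrt{TL}}{v_a^{3/2}\sqrt u}\le C\Big(\frac\Lambda x\Big)^{3/4},\qquad\frac1{v_a^2}\le\frac{C\Lambda}x.\tag{7}$$
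In particular, $T<m$ and the hypotheses on the parameters in Lemmas A.4 and A.5 hold for large $C_*$.

*First estimate.* Each fixed ordered $m$-tuple gives a GOE matrix, whose law is rotation invariant. Apply Lemma A.4 and take a union bound over the at most $n^m$ tuples. By (7),
$$h(v_a)/u=g(\eta+\theta v_a)+O(x^{-1/2}),\qquad a=1,2,3.\tag{8}$$

*Second estimate.* Condition on the rule's randomness, the diagonal of $W$, and the first $m-T$ selected indices $S'$ together with their rows. No choice so far has depended on an off-diagonal entry between two unselected indices. These entries are therefore still independent standard Gaussians.

For each $T$-set $J$ of unselected indices, the matrix
$$F^J=-i\eta I-W_{S',J}^\top(W_{S',S'}-i\eta)^{-1}W_{S',J}$$
is now fixed, and $\operatorname{Im}F^J\preceq0$. If the rule ends with $J$, the Schur complement formula gives $h(v)=\operatorname{tr}(F^J+W_{J,J}-iv)^{-1}$.

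Replacing the diagonal of $W$ by an independent copy makes $W_{J,J}$ conditionally GOE. Except with probability $C/n$, this changes every such block by at most $8\sqrt{TL}$ in Frobenius norm. Let $h_a^J$ be the conditional mean of the trace at $v=v_a$ after this replacement.

Apply Lemma A.5, (F1), and (3) with $t=C\sqrt{TL}\,v_a^{-3/2}$. The failure probability is at most $n^{-5T}$ for each $J$, and there are at most $n^T$ sets $J$. For the set actually chosen, (7) and (8) give
$$\frac{h_a^J}u=g(\eta+\theta v_a)+O(x^{-1/2}),\qquad\frac{h_a^J}u=\tilde f(\omega_a)+O(x^{-1/2}).$$
Here $\omega_a=(iv_a+h_a^J)/u$, and $\tilde f(\omega)=u^{-1}\operatorname{tr}(F^J-u\omega)^{-1}$ is a self-map of the upper half-plane.

*Contraction.* For large $C_*$, Lemma A.6 applies to $\tilde f$ and $\omega_1,\omega_2,\omega_3$. It gives
$$|g(y_j)-g(y_{j+1})|\le\tfrac12\big(|g(y_j)-g(y_{j+1})|+\Lambda^{-1}\big)+Cx^{-1/2},$$
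which proves (6).

**Putting it together.** The parameters at each step are deterministic, and there are $O(n\log n)$ pairs $(m,j)$. So all steps succeed together except with probability $C/n$.

The $x_j$ form a geometric sequence. For large $C_*$, the bounds in (6) therefore sum to at most $\varepsilon$, and the induction continues for as long as $x_j\ge C_*$. We conclude that
$$|g(y)-i|\le3\varepsilon\qquad\text{for }C_*y_*\le y\le\sqrt m/C_1.$$
For $m\ge CL$, this interval contains $2C_*y_*$. Lemmas A.2 and A.1 give $\operatorname{err}(S_m)\ge c/y_*$. ∎

### A.3 Proof of Theorem 3

Let $T=\lfloor c_0m^{2/3}/\ell\rfloor$ in part 1 and $T=\lfloor m/2\rfloor$ in part 2. In both parts, define $\ell,u,s,S_0$ and $F_J$ as in Algorithm 1. The set $S_0$ contains at least $mn_k/(5n)$ indices of each cluster, and $t_1:=|S_0\cap\mathcal C_1|\ge m/5$. For a candidate set $J$, write
$$A=\widetilde A_{S_0,S_0},\quad W_0=W_{S_0,S_0},\quad Z=W_{S_0,J},\quad D=W_{J,J},\quad X=F_J+D.$$
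Thus $X$ is the Schur complement of $A$ in the core on $S=S_0\cup J$. We show that a spectral gap for $X$ suffices, bound the probability of such a gap, and then find a candidate that has one.

**Regularity.** With probability tending to one, $\|W\|\le3\sqrt n$ and $\|W_0\|\le3\sqrt m$. By (F3) and interlacing, the following also hold with probability tending to one.

- For every $r\ge u/4$, the matrix $A$ has at most $r\sqrt m$ eigenvalues in $[-r,r]$.
- In part 1, it has at least $4T$ eigenvalues in each of $(0,20u]$ and $[-20u,0)$.

Condition on a matrix $A$ with these properties. Let $\Pi$ be its spectral projection onto $[-u/4,u/4]$, and let $H=(I-\Pi)|A|^{-1}$. Then $\operatorname{rank}\Pi\le T/4$ and $\|H\|\le4/u$. Summing over dyadic intervals gives $\operatorname{tr}H\le Cv$, where we now set $v=\ell\sqrt m$.

For each fixed $J$, by (F1), the following conditions hold except with probability $Ce^{-cT}$.

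- **(R1)** $\|Z\|\le3\sqrt m$.
- **(R2)** $\|H^{1/2}Z\|^2\le Cv$.
- **(R3)** $\operatorname{dist}(Z^\top x,\operatorname{span}\mathbf 1)\ge\frac15\sqrt T\,|x|$ for all $x$ in the range of $\Pi$.
- **(R4)** $\|D\|\le4\sqrt T$.

**Lemma A.7 (From the Schur complement to the error).** *Under these regularity conditions,*
$$\operatorname{err}(S)\le\frac{C\ell}u\big(1+v\|X^{-1}\|\big).$$

*Proof.* Let $M=\widetilde A_{S,S}$. Define $Y\in\mathbb R^{m\times n}$ by $Y_{ij}=1/|S\cap\mathcal C_k|$ when $i\in S$ and $j$ both lie in $\mathcal C_k$, and $Y_{ij}=0$ otherwise. Then $\|Y\|^2\le5n/m$. Also $\widetilde A_S=MY+R$, where $R=W_S-W_{S,S}Y$ has norm at most $C\sqrt n$. Expanding,
$$\widehat A-A_0=Y^\top W_{S,S}Y+Y^\top R+R^\top Y+R^\top M^{-1}R.$$
Therefore
$$\operatorname{err}(S)\le C\big(m^{-1/2}+\|M^{-1}\|\big).\tag{9}$$

Next we remove the signal from the last $T$ rows and columns. Let $\zeta$ be the indicator vector of $S_0\cap\mathcal C_1$ divided by $t_1$. Put
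$$U=\begin{pmatrix}I&-\zeta\mathbf 1^\top\\0&I\end{pmatrix},\qquad M'=U^\top MU=\begin{pmatrix}A&B\\B^\top&D'\end{pmatrix}.$$
Direct calculation gives
$$B=Z-W_0\zeta\mathbf 1^\top,\qquad D'=D+(\zeta^\top W_0\zeta)\mathbf 1\mathbf 1^\top-\mathbf 1\zeta^\top Z-Z^\top\zeta\mathbf 1^\top.$$
The Schur complement is still $X$. Since $\|\zeta\mathbf 1^\top\|\le\sqrt{5T/m}$, we have $\|U\|\le3$, $\|D'\|\le C\sqrt T$ and $\|H^{1/2}B\|^2\le Cv$. By (R3), $|B^\top x|\ge\frac15\sqrt T|x|$ on the range of $\Pi$.

Let $P$ project onto the last $T$ coordinates. We claim that $G=(M'-ivP)^{-1}$ has norm at most $C\ell/u$. Suppose $M'-ivP$ maps a complex unit vector $(x,y)$ to a vector $(r_1,r_2)$ of norm $\delta\le u$. Taking the imaginary part of the quadratic form gives $|y|\le\sqrt{\delta/v}$.

By the first block equation, $x'=(I-\Pi)x$ equals $(I-\Pi)A^{-1}(r_1-By)$. Hence
$$|x'|\le C\sqrt{\delta/u},\qquad|B^\top x'|\le C\sqrt{v\delta}.$$
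The second block equation gives $|B^\top x|\le\delta+Cv|y|\le C\sqrt{v\delta}$. Subtracting, we get $|\Pi x|\le C\sqrt{v\delta/T}=C\sqrt{\ell\delta/u}$. Adding the bounds on $y$, $x'$ and $\Pi x$ gives $1\le C\sqrt{\ell\delta/u}$, which proves the claim.

Finally, the resolvent identity gives
$$M'^{-1}=G-iv\,GPG-v^2\,GP\,M'^{-1}PG.$$
Here $\|PM'^{-1}P\|=\|X^{-1}\|$ and $v\|GP\|^2=v\|PG\|^2=\|\operatorname{Im}G\|\le\|G\|$. Thus $\|M^{-1}\|\le9\|G\|(2+v\|X^{-1}\|)$, and (9) finishes the proof. ∎

**Lemma A.8 (Cost of a gap).** *Let $F$ be a fixed real symmetric $T\times T$ matrix, let $\Gamma$ be GOE, and let $X=F+(\sqrt T/\rho)\Gamma$ with $\rho>0$. For $1\le s\le T$, with probability at least $\exp(-Cs^2\log T)$,*
$$\|X^{-1}\|\le\rho/s\qquad\text{and}\qquad\operatorname{tr}|X|^{-1}\le C\rho\log T.$$

*Proof.* Rescale so that $\rho=1$, and let $x_j$ be the eigenvalues of $X$. By (F1), (F2) and Markov's inequality, the event
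$$\#\{j:|x_j|\le2s\}\le Cs,\qquad\sum_j\frac1{|x_j|+s}\le C\log T,\qquad\|X-F\|\le CT$$
has probability at least $1/2$.

Define $\psi(x)=\operatorname{sgn}(x)(s+|x|/2)$ for $0<|x|\le2s$, and $\psi(x)=x$ for $|x|>2s$. The map $X\mapsto\psi(X)$ is injective and is smooth off a null set. Since $|\psi(x)|\ge\max(s,|x|)$, it sends the event above into the required event. It remains to bound the change in density and the Jacobian.

The increment $\psi(X)-X$ has rank at most $Cs$ and norm at most $s$. So $\|X-F\|_F^2/(4T)$ increases by at most $Cs^2$, and the Gaussian density falls by a factor of at most $e^{Cs^2}$.

The Jacobian is
$$\prod_{j\le l}\frac{\psi(x_j)-\psi(x_l)}{x_j-x_l},$$
with $\psi'(x_j)$ for $j=l$. Every factor is at least $1/2$, and equals one unless one of its two eigenvalues lies in $[-2s,2s]$. If $|x_j|\le2s$ and $|x_l|\ge4s$, the factor is at least $1-2s/|x_l|$. The logarithm of the Jacobian is therefore at least
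$$-Cs\sum_l\frac s{|x_l|+s}\ge-Cs^2\log T.$$
The change of variables formula completes the proof. ∎

Candidate sets overlap, so a large expected number of good candidates does not show that one exists. The next lemma uses rotation invariance to control the overlaps. Let $\gamma$ be the law of $(Z,D)$ for a fixed $J$. The group $\mathcal O=\{O\in O(T):O\mathbf 1=\mathbf 1\}$ preserves $\gamma$ under the action $(Z,D)\mapsto(ZO,O^\top DO)$. It contains all permutations.

**Lemma A.9 (Invariant events are attained).** *There is an absolute constant $c_2>0$ with the following property. Let $\mathcal E$ be an $\mathcal O$-invariant event with $\gamma(\mathcal E)\ge e^{-c_2T}$. Among $n'\ge T^{3.9}$ candidate indices, some $T$-set $J$ has $(W_{S_0,J},W_{J,J})\in\mathcal E$ with probability $1-o(1)$ as $T\to\infty$, uniformly in $\mathcal E$ and $|S_0|$.*

*Proof.* Let $\nu=\gamma(\cdot\mid\mathcal E)$. For $\xi=(Z,D)$ and a $d$-set $I\subseteq[T]$, let $\xi_I$ consist of the columns $I$ of $Z$ and the block $D_{I,I}$. Define
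$$w_d(\xi_I)=\frac{\gamma(\mathcal E\mid\xi_I)}{\gamma(\mathcal E)},\qquad\mathcal B_d=\{w_d>T^{1.5d}\}.$$
By permutation invariance, the function $w_d$ does not depend on $I$. Markov's inequality gives $\gamma(\xi_I\in\mathcal B_d)\le T^{-1.5d}$. We first show that
$$\nu(\xi_I\in\mathcal B_d)\le2T^{-1.15d},\qquad1\le d\le T.\tag{10}$$

*Nearly orthogonal frames.* Take $O_1,\dots,O_q$ independent and uniform in the subgroup $SO(T-1)$ of $\mathcal O$. Let $V_j$ be the first $d$ columns of $O_j$, and let $V=[V_1,\dots,V_q]$. For a fixed unit vector $y$, the function $|Vy|$ is $1$-Lipschitz in $(O_1,\dots,O_q)$. Since $\mathbb EO_j=\mathbf 1\mathbf 1^\top/T$, we also have $|\mathbb E|Vy|^2-1|\le qd/T$.

Apply (F1) on a $1/4$-net of size $9^{qd}$. This gives an absolute constant $c_1>0$ such that $\|V\|^2\le1.2$ except with probability $e^{-c_1T}$, whenever $qd\le c_1T$.

For such a $V$, the pairs $\xi^j=(ZV_j,V_j^\top DV_j)$ satisfy $\sum_j|\xi^j|^2\le1.2|\xi|^2$. Here $|\xi|^2=\|Z\|_F^2+\frac12\|D\|_F^2$ is the norm in which $\gamma$ is standard Gaussian. The joint covariance of the $\xi^j$ is thus at most $1.2I$, and (F5) gives
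$$\gamma(\xi^j\in\mathcal B_d\text{ for all }j)\le T^{-1.25dq}.$$

*Proof of (10).* Given $\xi$, the pairs $\xi^j$ are i.i.d. The invariance of $\nu$, Jensen's inequality and $\nu\le e^{c_2T}\gamma$ therefore give
$$\nu(\xi_I\in\mathcal B_d)^q\le\mathbb E_V\,\nu(\xi^j\in\mathcal B_d\text{ for all }j)\le e^{c_2T}T^{-1.25dq}+e^{-c_1T}.$$
Choose $c_2=c_1/60$ and $q=\lfloor c_1T/(3d\log T)\rfloor$. If $q\ge1$, taking $q$-th roots gives the bound $T^{0.1d-1.25d}+T^{-3d}$. If $q=0$, then $e^{c_2T}\le T^{0.05d}$, and (10) follows directly from $\nu\le e^{c_2T}\gamma$.

*Second moment.* Let $\mathcal E'\subseteq\mathcal E$ be the event that, in addition, $\xi_I\notin\mathcal B_{|I|}$ for every nonempty $I$. By (10),
$$\nu(\mathcal E')\ge1-2\sum_{d\ge1}T^{-0.15d}=1-o(1).$$
Let $\mathcal N$ count the candidate $T$-sets whose data lie in $\mathcal E'$. Suppose the data of $J$ lie in $\mathcal E'$ and $|J\cap J'|=d$. Given these data, those of $J'$ lie in $\mathcal E$ with probability at most $T^{1.5d}\gamma(\mathcal E)$. The fraction of sets $J'$ with this overlap is at most $(T^2/n')^d$. Hence
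$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le\frac{\gamma(\mathcal E)}{\gamma(\mathcal E')}\sum_{d\ge0}\Big(\frac{T^{3.5}}{n'}\Big)^d=1+o(1).$$
Thus $\mathcal N>0$ with probability $1-o(1)$. ∎

In both parts of the theorem there are at least $n/K-m\ge T^{3.9}$ candidate indices. All lie in one cluster, so $\mathcal O$ acts on $F_J$ and $X$ by conjugation. Conditions (R1)–(R4) are also invariant.

**Selection in hindsight (part 2).** Condition on $Z$ and apply Lemma A.8 to $X=F_J+D$ with $\rho=\sqrt T$. This gives $\|X^{-1}\|\le\sqrt\ell/c_3$ with probability at least $e^{-Cc_3^2T}$.

For small $c_3$, the intersection of this event with (R1)–(R4) has probability at least $e^{-c_2T}$. Lemma A.9 provides a set $J$ in that intersection. Since $u\ge c\sqrt m$, Lemma A.7 gives $\operatorname{err}(S)\le C\ell^{5/2}$.

**Adaptive selection (part 1).** Now $D$ is unread, so we need a GOE component inside $F_J$ itself. In an eigenbasis of $A$, with eigenvalues $a_j$,
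$$F_J=p_1\mathbf 1\mathbf 1^\top-\sum_jb_jb_j^\top/a_j.$$
The $b_j\in\mathbb R^T$ are independent Gaussian vectors with identity covariance and means proportional to $\mathbf 1$.

Form $4T$ disjoint pairs of eigenvalues $\alpha^{-2}$ and $-\beta^{-2}$, all of modulus at most $20u$. For a pair with vectors $b,b'$, make the orthogonal change of variables
$$z=\frac{\beta b+\alpha b'}{\sqrt{\alpha^2+\beta^2}},\qquad\chi=\frac{\alpha b-\beta b'}{\sqrt{\alpha^2+\beta^2}}.$$
Then
$$\alpha^2bb^\top-\beta^2b'b'^\top=\alpha\beta(z\chi^\top+\chi z^\top)+(\alpha^2-\beta^2)\chi\chi^\top.$$

Let $\Xi$ be the $4T\times T$ matrix with rows $\alpha\beta\chi^\top$. The matrix with rows $\chi^\top$ has a mean of rank at most one, and projecting that mean out leaves a standard Gaussian $(4T-1)\times T$ matrix. Since $\alpha\beta\ge1/(20u)$, (F1) gives $s_{\min}(\Xi)\ge\sqrt T/(40u)$ with probability at least $1/2$.

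Condition on such a $\Xi$ and on the unpaired vectors $b_j$. Then $F_J$ is a fixed matrix plus $\Xi^\top Y+Y^\top\Xi$, where $Y$ is standard Gaussian. Its inner product with a symmetric matrix $Q$ has variance
$$4\|\Xi Q\|_F^2\ge4s_{\min}(\Xi)^2\|Q\|_F^2,$$
whereas a GOE matrix gives $2\|Q\|_F^2$. So $F_J$ has the law of $F'+(\sqrt T/(40u))\Gamma$, where $\Gamma$ is GOE and independent of $F'$.

Apply Lemma A.8 with $\rho=40u$. For small $c_3$, a fixed $J$ passes step 4 of Algorithm 1 with probability at least
$$\tfrac12e^{-Cc_3^2T}-Ce^{-cT}\ge e^{-c_2T}.$$
By Lemma A.9, the algorithm finds a passing set $J$ with probability $1-o(1)$.

It remains to show that the unread block preserves the gap. Given the rows of $S_0$, the block $D$ of the chosen set is GOE, so (R4) holds with probability $1-o(1)$. Put $R=|F_J|^{-1/2}$. Chevet's inequality and the tests in step 4 give
$$\mathbb E\|RDR\|\le C\sqrt{\|F_J^{-1}\|\operatorname{tr}|F_J|^{-1}}\le Cu\sqrt{\ell/s}\le Cc_0^{3/4}c_3^{-1/2}.$$
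Choose $c_0$ so that this is at most $1/4$. The function $\|RDR\|$ has Lipschitz constant at most $Cu/s=o(1)$, so $\|RDR\|\le1/2$ with probability $1-o(1)$.

Since $X=R^{-1}(\operatorname{sgn}F_J+RDR)R^{-1}$, it follows that $\|X^{-1}\|\le Cu/s$. Lemma A.7 now gives
$$\operatorname{err}(S)\le C\Big(\frac\ell u+\frac{\ell^2\sqrt m}s\Big)\le Cm^{1/6}\ell^3.\qquad∎$$

**Remark A.10 (Non-adaptive landmarks).** Let the noise be Gaussian, let $S$ be independent of it with $m=|S|\le cn$, and fix $\varepsilon>0$. Then (F3) and Lemma A.1 give $\operatorname{err}(S)\ge m^{1/2-\varepsilon}$ with probability tending to one as $m\to\infty$. If $S$ contains at least $mn_k/(5n)$ indices of each cluster, then (F2) and (9) give $\operatorname{err}(S)\le m^{1/2+\varepsilon}$ in the same sense.

## B Related Works

### B.1 Extremal Submatrices

The link between well-conditioned submatrices and low-rank approximation goes back to Goreinov et al. (1997). For random matrices, Cai et al. (2021) and Dong et al. (2026) study the extreme eigenvalues of principal submatrices. Shmalo (2026) studies the worst-conditioned square submatrix of a tall Gaussian matrix. These works optimize with the whole matrix in view. Our main result concerns the gap in the middle of the spectrum when each row must be chosen before it is read.

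### B.2 Selection with Limited Information

Gamarnik and Li (2018) compare greedy and optimal searches for large-average submatrices. Feige et al. (2020) bound the size of cliques that can be found with few adaptive probes. Urschel (2026) controls the submatrices selected by partial pivoting in a Gaussian matrix, in order to bound the growth factor from above.

### B.3 Techniques

Lemma A.3 uses a recursive moment estimate in the style of Lee and Schnelli (2018). Lemma A.4 combines the invariance identities of Pastur and Vasilchuk (2000) with the method of characteristics, which von Soosten and Warzel (2019) use for local laws. Lemma A.5 is a quantitative form of the equation of Pastur (1972), whose analytic structure was developed by Biane (1997). Induction on scales and the truncated second moment method are standard.

To our knowledge, two steps are new. The first is the use of a scale-dependent block of final landmarks to obtain a local law for every adaptive rule. The second is the matching lookahead construction.
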